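# Every local maximum of shifted probabilistic graph embedding is nearly global when self-pairs are counted

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner products of feature vectors can approximate any continuous positive-definite similarity. This is a statement about the best feature vectors, whereas training reaches only a local maximum of a non-concave likelihood. We close this gap for the Poisson embedding model with node-wise shifts, with no constraint on the norms of the features.

Suppose that feature vectors are unrestricted and that the likelihood counts the self-pairs $(i,i)$ with the same weight as the observed pairs. Then, for **every** weighted graph on $n$ nodes, **every** local maximum in dimension $K$ has log-likelihood per link within $21(\log n)^2/K$ of the supremum over all dimensions. This order is optimal when $n$ is a power of two and $(\log n)^2\le K\le n^{1/12}/16$.

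When the two ends of a negative pair are conditionally i.i.d., we also prove a bound free of $n$, valid for any linear feature class and for the population likelihood. Every local maximum is then within $\Delta^4/K$ of every embedding of diameter $\Delta$ in the class. If the two ends are i.i.d., the shifts are unrestricted, and the true features are bounded, finite-dimensional and in the class, every local maximum recovers them exactly once $K$ exceeds a threshold independent of $n$.

Finally, with cross-view pairs only and no self-pairs, a local maximum in any dimension can lose $1/3$ nat per link to a one-dimensional embedding.

## 1 Introduction

Images, tags and users, together with the links among them, form a graph whose nodes come from several **views**. Node $i$ has a view $d_i\in\{1,\dots,D\}$ and a **data vector** $x_i$, and each pair has a **link weight** $w_{ij}=w_{ji}\ge0$. Probabilistic Multi-view Graph Embedding (PMvGE; Okuno et al., 2018) maps the nodes to **feature vectors** $f(x_i)\in\mathbb R^K$. It fits a Poisson model whose log-mean is, up to a constant for each view pair, $\langle f(x_i),f(x_j)\rangle$. Shifted Inner Product Similarity (SIPS; Okuno et al., 2019) adds a scalar shift for each node.

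These methods are justified by an approximation theorem: with enough hidden units and large $K$, some network reproduces any continuous positive-definite similarity. Three questions remain.

(i) Does the **local** maximum found by training share this representation power?

(ii) **How large** must $K$ be for this to hold?

(iii) Does the answer depend on **which pairs** enter the likelihood?

General results on low-rank optimization assume bounded features or bounded curvature. Here the features are unbounded, and the curvature of the likelihood varies exponentially with them.

The contributions of this paper are as follows.

1. With self-pairs counted and unrestricted features, $K=O((\log n)^2/\varepsilon)$ makes every local maximum of the shifted model $\varepsilon$-optimal, on every graph (Theorem 1).
2. With conditionally i.i.d. negative pairs, the error is at most $\Delta^4/K$ against any competitor of diameter $\Delta$ (Theorem 2). The approximation theorem therefore holds, in Kullback–Leibler (KL) divergence, at every local maximum (Corollary 1).
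3. For such negative pairs, low-dimensional competitors are matched at a better rate (Theorem 3). For i.i.d. negative pairs and unrestricted shifts, a true finite-dimensional model is recovered exactly for large $K$ (Theorem 4).
4. The orders in 1 and 2 cannot be improved (Theorem 5), and the guarantees fail when only cross-view pairs are used (Theorem 6).

All proofs are in the Supplement.

## 2 Related works

**Global optimizers.** Approximation results for inner product models (Okuno et al., 2018, 2019; Li et al., 2026) concern the best encoder. So do the Gaussian analysis of Baptista et al. (2025) and the identifiability theorems of Zimmermann et al. (2021) and Klindt et al. (2026).

**Local optimizers.** Optimizing a convex function of a Gram matrix through its factor goes back to Burer and Monteiro (2003). Chapman et al. (2023) show that a quartic loss for canonical correlation analysis has no spurious local minima. The closest work is the Grothendieck-type inequality of Montanari (2016) and Mei et al. (2017). We borrow from it the idea of averaging the second-order condition over the $K$ directions of the feature space (Lemma 1). In their setting a norm constraint bounds the resulting error term. The main new step here is that the likelihood itself bounds this term (Lemmas 2 and 3).

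**Comparison.** Below, $K_*$ is the rank of the optimum.

| | Objective | Condition | Local optima are |
|---|---|---|---|
| Journée et al. (2010) | convex | rank deficiency | global |
| Mei et al. (2017) | linear | unit-norm features | $O(1/K)$-optimal, relative to the range |
| Zhang (2022) | condition number $\kappa$ | $K\gtrsim\kappa^2K_*$ | global |
| Criscitiello et al. (2025) | squared distance error | all distances exact; $K\gtrsim K_*+\sqrt{nK_*}$, or $K_*+\log n$ for random points | global |
| **Theorem 1** | shifted Poisson | self-pairs, any graph | $O((\log n)^2/K)$-optimal |
| **Theorem 2** | shifted Poisson | conditionally i.i.d. negatives, any links | within $\Delta^4/K$ |

## 3 Probabilistic model and its stable points

### 3.1 Model

Let $\mathcal X$ be the set of nodes. Let $P$ be a symmetric probability measure on $\mathcal X^2$, the law of a link. Let $N\neq0$ be a fixed finite symmetric measure on $\mathcal X^2$, the weight of negative pairs. Integrals are written as $P[\cdot]$ and $N[\cdot]$.

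For $f:\mathcal X\to\mathbb R^K$ and $u:\mathcal X\to\mathbb R$, define

$$s(x,x'):=\|f(x)-f(x')\|^2,\qquad F(x,x'):=-\tfrac12s(x,x')+u(x)+u(x'),$$

$$L(F):=P[F]-N[e^F]+1. \tag{1}$$

For a finite graph, put $W:=\sum_{i,j}w_{ij}$ and $P_{ij}:=w_{ij}/W$. Up to an additive constant, (1) is the log-likelihood per link of $w_{ij}\sim\mathrm{Po}(WN_{ij}e^{F_{ij}})$. Fixed view-pair weights correspond to $N_{ij}=\alpha^{(d_i,d_j)}$, and an unobserved pair has $N_{ij}=0$. The weights $w_{ii}$ may be zero. When $\mathcal X$ is the disjoint union of the $D$ data spaces, (1) is the population likelihood.

### 3.2 Feature classes

Each coordinate of $f$ ranges over a linear space $\mathcal H$. The shift $u$ ranges over a linear space $\mathcal U$ containing the constants. Both consist of bounded measurable functions, with no uniform bound imposed.

- **Linear transformation.** $\mathcal H$ consists of the functions that are linear on each view.
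- **Neural network.** $\mathcal H$ is the span of the last hidden layer, and the output layer is linear. A local maximum over all weights is also one over the output layer.
- **Unrestricted features.** $\mathcal H=\mathbb R^n$. This includes a network whose last hidden layer has rank $n$ on the data.

We have $F=\langle f(x),f(x')\rangle+b(x)+b(x')$ with $b=u-\|f\|^2/2$. Hence the model is SIPS when the shifts are unrestricted. With constant shifts and uniform $N$, it is symmetric stochastic neighbor embedding (van der Maaten and Hinton, 2008), with the diagonal included in the normalization.

### 3.3 Stable points

We call $(f,u)$ **stable** if, along every line through it in $\mathcal H^K\times\mathcal U$, the first derivative of $L$ is zero and the second derivative is non-positive. Every local maximum is stable. Under standard conditions, randomly initialized gradient methods avoid the other critical points (Lee et al., 2016). We write $Q:=e^FN$ for the fitted law.

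A **competitor** is any $(f_*,u_*)\in\mathcal H^{K_*}\times\mathcal U$, where $K_*$ is arbitrary. It defines $s_*$ and $F_*$ as above. Its **diameter** is $\Delta:=\sup\sqrt{s_*}$.

We use two conditions on $N$.

**(S) Self-pairs are counted.** $\mathcal X=\{1,\dots,n\}$ with $n\ge2$, and $N_{ii}>0$ for all $i$. We then put

$$m:=n\max_{i,j}\frac{N_{ij}}{\sqrt{N_{ii}N_{jj}}},\qquad r:=2\log\big(m(1+\Delta^2)\big).$$

If self-pairs and observed pairs have equal weights, then $m=n$, whichever view pairs are missing.

**(CP) Negative pairs are conditionally i.i.d.** $N=\int\nu_\omega\otimes\nu_\omega\,\pi(d\omega)$ for probability measures $\nu_\omega$ and a finite measure $\pi$.

Condition (CP) holds for $N=\gamma\otimes\gamma$. With $D$ views, it holds for $N=\sum_{d,e}\alpha^{(d,e)}\gamma_d\otimes\gamma_e$ whenever $\alpha$ is a sum of matrices $aa^\top$ with $a\ge0$, for example $\alpha\equiv1$.

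## 4 Representation power of stable points

### 4.1 Arbitrary graphs

**Theorem 1.** Assume (S). Let $P$ be arbitrary and let $(f,u)$ be stable.

(a) Every competitor satisfies

$$L(F_*)-L(F)\le\frac{2r\log m+1}{K}.$$

(b) If $\mathcal H=\mathbb R^n$, then

$$\sup_{F_*}L(F_*)-L(F)\le\frac{21(\log m)^2}{K},$$

where the supremum is over competitors of all dimensions and diameters.

No generative model, degree condition or spectral gap is assumed. In (a), the diameter enters only through its logarithm.

### 4.2 A bound free of the number of nodes

Theorem 1 gives nothing as $n\to\infty$ with $K$ fixed, which is the regime of inductive learning. The next theorem covers this regime.

**Theorem 2.** Assume (CP). Let $\mathcal X$, $P$, $\mathcal H$ and $\mathcal U$ be arbitrary, and let $(f,u)$ be stable. Every competitor satisfies

$$L(F_*)-L(F)\le\frac{\Delta^4}{K}.$$

The bound does not depend on the size of the fitted features, and it contains no exponential factor.

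**Corollary 1.** Assume (CP), and let $\mathcal U$ contain all bounded measurable functions. Let $P\propto e^{g}N$ for a positive-definite kernel $g$ with $g(x,x)\le M$. Suppose that some $\tilde f$ with coordinates in $\mathcal H$, of any dimension, satisfies $|g(x,x')-\langle\tilde f(x),\tilde f(x')\rangle|\le\varepsilon$ everywhere. Then every stable point satisfies

$$\mathrm{KL}(P\,\|\,Q)\le\frac{16(M+\varepsilon)^2}{K}+\frac{\varepsilon^2}{2}.$$

For continuous similarities on compact cubes, the approximation theorem of Okuno et al. (2018) supplies hidden units that meet this hypothesis for any $\varepsilon>0$. With those units, every local maximum is accurate. The required $K$ does not depend on the data dimension or on the smoothness of $g$.

### 4.3 Low-dimensional structure

Against a low-dimensional competitor, the dependence on $n$ and $\Delta$ is only doubly logarithmic.

**Theorem 3.** Assume (S) and (CP), and let $(f,u)$ be stable. For a competitor of dimension $K_*$, put $b:=2K_*+4\log r$. If $K\ge4(b+r)$, then

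$$L(F_*)-L(F)\le\frac{2b^2}{K}.$$

For a true finite-dimensional model, spurious local maxima eventually disappear.

**Theorem 4.** Let $N=\gamma\otimes\gamma$, and let $\mathcal U$ contain all bounded measurable functions. Suppose that $P=e^{F_*}N$ for a competitor with $\mathrm{Cov}(f_*)\succeq\sigma I$, $\sigma>0$, under the marginal of $P$. If

$$K\ge2^{14}\,\Delta^{10}e^{7\Delta^2}\sigma^{-6},$$

then every stable point has $Q=P$. Moreover, $f=Of_*+c$ almost everywhere, for a vector $c$ and a matrix $O$ with $O^\top O=I$.

The threshold is crude, but it depends on neither $n$ nor $\mathcal H$.

### 4.4 The model without shifts

For unshifted PMvGE we obtain a weaker statement, which involves the fitted $\alpha$.

**Proposition 1.** Consider the Poisson means $\mu_{ij}=\alpha^{(d_i,d_j)}\exp\langle f(x_i),f(x_j)\rangle$ with $f\in\mathcal H^K$. Let the likelihood include all within-view pairs and self-pairs. Let $(f,\log\alpha)$ be stable. Then any $(f_*,\alpha_*)$ with coordinates of $f_*$ in $\mathcal H$ and $\|f_*\|^2\le M$ exceeds it in log-likelihood per link by at most

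$$\frac{2M}{K}\log\frac{W}{\min_d\alpha^{(d,d)}}.$$

## 5 Limits of the guarantee

### 5.1 The rates are optimal

**Theorem 5.** Let $n$ be a power of two, $16K\le n^{1/12}$, and $0<M\le\frac18\min\{\log n,\sqrt K\}$. Let $N$ be uniform on all $n^2$ pairs and let $\mathcal H=\mathbb R^n$. There exist $P$ and a competitor with $\Delta^2\le4M$ such that every $K$-dimensional $F$ satisfies

$$L(F_*)-L(F)\ge\frac{M^2}{64K}.$$

This matches Theorem 2 up to a constant. For $K\ge(\log n)^2$, the choice $M=\frac18\log n$ matches Theorem 1(b). In this range, and in the worst case over graphs, the worst local maximum is therefore as good as the global maximum in dimension $K$, up to a constant factor in the error.

### 5.2 Cross-view pairs alone do not suffice

**Theorem 6.** Let $D=2$ and $\mathcal H=\mathcal U=\mathbb R^n$. Let $N$ be uniform on cross-view pairs and zero elsewhere. For every $K$, there exist a graph with $n=2K+4$ nodes, a local maximum $F$ in dimension $K$, and a competitor with $K_*=1$ and $\Delta=2$ such that

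$$L(F_*)-L(F)>\tfrac13.$$

Thus (S) and (CP) cannot simply be dropped. Adding the $n$ self-pair terms to this likelihood brings it under Theorem 1.

## 6 Conclusion

For the shifted Poisson model with self-pairs or conditionally i.i.d. negative pairs, every local maximum attains the optimal worst-case approximation rate in $K$. With cross-view pairs alone, this fails in every dimension.

The results concern exact stable points, and they give no bound on training time. Theorem 5 uses a competitor of higher dimension, so the largest gap between local and global maxima in the same dimension remains open.

# Supplement

Write $\varphi(t):=e^t-1-t\ge0$ and $\nabla h:=h(x)-h(x')$.

We call $F_*$ **normalized** if $Q_*:=e^{F_*}N$ is a probability measure. Normalizing by an additive constant never decreases $L$. For a competitor, define

$$\Gamma:=Q[s_*]-P[s_*],\qquad R:=Q[\varphi(F_*-F)]\ge0.$$

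If $F$ and $F_*$ are normalized, then $R=\mathrm{KL}(Q\|Q_*)$.

## A Three lemmas

**Lemma 1.** Let $(f,u)$ be stable. Then $F$ is normalized, and

$$(P-Q)[v(x)+v(x')]=0,\qquad(P-Q)[\nabla f_k\nabla h]=0 \tag{2}$$

for all $v\in\mathcal U$, $h\in\mathcal H$ and $k\le K$. For every competitor and every unit vector $\theta\in\mathbb R^K$,

$$L(F_*)-L(F)=\tfrac12\Gamma-R, \tag{3}$$

$$\Gamma\le Q[\langle\theta,\nabla f\rangle^2s_*],\qquad K\Gamma\le Q[s\,s_*]. \tag{4}$$

*Proof.* Equations (2) are the first-order conditions, and a constant $v$ gives the normalization. Taking $h=f_k$ and summing over $k$ gives $P[s]=Q[s]$.

By (1), $L(F_*)-L(F)=(P-Q)[F_*-F]-R$. In $(P-Q)[F_*-F]$, only the term $-s_*/2$ survives. This proves (3).

Replacing $f$ by $f+t\theta h$ changes $F$ into $F-t\langle\theta,\nabla f\rangle\nabla h-\frac{t^2}{2}(\nabla h)^2$. The second-order condition therefore reads

$$(Q-P)[(\nabla h)^2]\le Q[\langle\theta,\nabla f\rangle^2(\nabla h)^2].$$

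Summing over the coordinates $h$ of $f_*$ gives the first part of (4). Summing that over an orthonormal basis of vectors $\theta$ gives the second. ∎

It remains to control the fitted distances $s$ in (4). Neither of the next two lemmas requires stability.

**Lemma 2.** Under (S), every normalized $F$, of any dimension, satisfies $Q[e^{s/2}]\le m$. Consequently,

$$Q[s]\le2\log m,\qquad\Delta^2\,Q[(s-r)_+]\le1.$$

*Proof.* Since $Q_{ii}=N_{ii}e^{2u_i}$, we have

$$Q_{ij}e^{s_{ij}/2}=N_{ij}e^{u_i+u_j}\le\frac mn\sqrt{Q_{ii}Q_{jj}}.$$

Now sum over $i,j$ and use $(\sum_i\sqrt{Q_{ii}})^2\le n\sum_iQ_{ii}\le n$. The consequences follow from Jensen's inequality and from $t_+\le e^{t/2}$. ∎

The next lemma says that a $K$-dimensional model cannot have much longer links than a competitor while staying close to it in divergence.

**Lemma 3.** Under (CP), every normalized $K$-dimensional $F$ and every competitor satisfy

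$$Q[s]\le Q[s_*]+\sqrt{8KR}.$$

*Proof.* Put $g:=(s-s_*)/2$. Call a function *additive* if it has the form $v(x)+v(x')$ with $v$ bounded. Then $F_*-F=g+V$ for an additive $V$.

*Step 1: product measures.* We claim that for $\mu=\nu\otimes\nu$, with $\nu$ a probability measure, and for every additive $Y$,

$$\mu[(g+Y)^2]\ge\frac{(\mu[g])_+^2}{K}. \tag{5}$$

This is a variant of the bound of Welch (1974). Center $f$ and $f_*$ under $\nu$. Let $C$ and $C_*$ be the positive semidefinite operators on $L^2(\nu)$ with kernels $\langle f(x),f(x')\rangle$ and $\langle f_*(x),f_*(x')\rangle$. Then $\mu[g]=\operatorname{tr}C-\operatorname{tr}C_*$.

Centering in both variables is an orthogonal projection of $L^2(\mu)$. It sends $g+Y$ to the kernel of $C_*-C$. Hence $\mu[(g+Y)^2]\ge\|C-C_*\|_{\rm HS}^2$.

Let $\Pi$ be the orthogonal projection onto the range of $C$, which has rank at most $K$. Then

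$$\operatorname{tr}C-\operatorname{tr}C_*\le\operatorname{tr}\Pi(C-C_*)\le\sqrt K\,\|C-C_*\|_{\rm HS},$$

which proves (5). Since $t\mapsto t_+^2$ is convex, (5) extends to every probability measure $\mu$ satisfying (CP).

*Step 2: Gaussian factors preserve (CP).* For $a,a'\in\mathbb R^k$,

$$e^{-\|a-a'\|^2/2}=(2/\pi)^{k/2}\int e^{-\|a-\xi\|^2}e^{-\|a'-\xi\|^2}\,d\xi.$$

Thus, for a bounded map $h$ into $\mathbb R^k$ and an additive $Y$, the measure $e^{-\|\nabla h\|^2/2+Y}N$ is again a mixture of measures $\nu\otimes\nu$.

*Step 3: interpolation.* Let $E:=\operatorname{span}\{1,V\}\subset L^2(Q)$, and define

$$\psi(t):=\min_{Y\in E}Q[\varphi(tg+Y)].$$

The minimized function is smooth and has a positive-definite Hessian on $E$. It is coercive, because $\varphi(t)\ge|t|-1$. Its minimizer $Y_t$ is therefore unique, and it is smooth in $t$ by the implicit function theorem. We have $Y_0=0$, $\psi(0)=0$ and $\psi(1)\le R$.

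Put $Q_t:=e^{tg+Y_t}Q$. Optimality gives $Q_t[Y]=Q[Y]$ for all $Y\in E$, so $Q_t$ is a probability measure. Differentiating this identity gives $Q_t[(g+\dot Y_t)Y]=0$ for all $Y\in E$. Hence

$$\psi'(t)=Q_t[g]-Q[g],\qquad\psi''(t)=Q_t[(g+\dot Y_t)^2]\ge0.$$

In particular, $\psi'(0)=0$ and $Q_t[g]\ge Q[g]$ for $t\ge0$.

For $t\in[0,1]$, the measure $Q_t$ has the form in Step 2 with $h=(\sqrt{1-t}\,f,\sqrt t\,f_*)$. So (5) applies to it, and

$$\psi''(t)\ge\frac{(Q_t[g])_+^2}{K}\ge\frac{(Q[g])_+^2}{K}.$$

Integrating twice gives $R\ge(Q[g])_+^2/(2K)$, which is the claim. ∎

## B Proof of Theorem 1

**(a)** Maximize $L$ over the competitors $(\sqrt t\,f_*,u_*+c)$ with $t\in[0,1]$ and $c\in\mathbb R$. Replace the given competitor by the maximizer. Its diameter is still at most $\Delta$, and it is normalized.

If the maximum is at $t=0$, the new $s_*$ vanishes. Otherwise the derivative in $t$ is non-negative, which gives $P[s_*]\le Q_*[s_*]$. In both cases, Lemma 2 yields

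$$P[s_*]\le2\log m.$$

Suppose first that $K\ge2r$. By (4) and Lemma 2,

$$K\Gamma\le rQ[s_*]+\Delta^2Q[(s-r)_+]\le r\Gamma+2r\log m+1.$$

Hence $\Gamma/2\le(2r\log m+1)/K$, and (3) gives the claim.

Suppose now that $K<2r$. Consider $F_0:=u_*(x)+u_*(x')-\log m$, which is a competitor with zero features. By (3), $L(F_0)\le L(F)$. By Lemma 2, $N[e^{F_0}]=Q_*[e^{s_*/2}]/m\le1$. Therefore

$$L(F)\ge L(F_0)\ge P[F_*]-\log m=L(F_*)-\log m.$$

Since $\log m\le2r\log m/K$, the claim follows.

**(b)** If $K\ge n$, some unit vector $\theta$ is orthogonal to all differences $\nabla f$. Then $\Gamma\le0$ by (4), and no competitor is better than $F$. So let $K<n$.

Take a normalized competitor and put $\tau:=2mK$. We truncate its distances by the transform of Schoenberg (1938):

$$\tilde s:=\tau(1-e^{-s_*/\tau})\le\min\{s_*,\tau\}.$$

The matrix $\frac\tau2e^{-s_*/\tau}$ is positive semidefinite. Vectors with this Gram matrix have squared distances $\tilde s$. Thus $\tilde F:=-\tilde s/2+u_*(x)+u_*(x')$ is a competitor with squared diameter at most $\tau$, and $P[\tilde F]\ge P[F_*]$.

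For $0\le y\le a$ and $a\ge1$, we have $e^y(1-y/a)^a\ge(1-y^2/a^2)^a\ge1-y^2/a$. Hence

$$e^{-y}-(1-y/a)^a\le y^2e^{-y}/a\le1/a.$$

Taking $y=\tilde s/2$ and $a=\tau/2$ gives $e^{-\tilde s/2}-e^{-s_*/2}\le2/\tau$. By Lemma 2, $N[e^{\tilde F}]-N[e^{F_*}]\le2m/\tau=1/K$. So $L(F_*)\le L(\tilde F)+1/K$.

Finally, $K\le m-1$ and $m\ge2$ imply $m(1+\tau)\le m^4$. Applying (a) to $\tilde F$ gives

$$L(F_*)-L(F)\le\frac{16(\log m)^2+2}{K}\le\frac{21(\log m)^2}{K}.\qquad∎$$

## C Proofs of Theorem 2, Corollary 1 and Theorem 3

**Theorem 2.** By (3), (4) and Lemma 3,

$$L(F_*)-L(F)\le\frac{\Delta^2Q[s]}{2K}-R\le\frac{\Delta^4}{2K}+\Delta^2\sqrt{\frac{2R}{K}}-R.$$

The last two terms sum to at most $\Delta^4/(2K)$ for every $R\ge0$. ∎

**Corollary 1.** Let $F_*$ be $\langle\tilde f(x),\tilde f(x')\rangle$ plus its normalizing constant. This is a competitor with $\Delta^2\le4(M+\varepsilon)$.

Put $\xi:=\langle\tilde f(x),\tilde f(x')\rangle-g\in[-\varepsilon,\varepsilon]$. Hoeffding's lemma gives

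$$\mathrm{KL}(P\|Q_*)=\log P[e^\xi]-P[\xi]\le\varepsilon^2/2.$$

Since $\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|Q_*)+L(F_*)-L(F)$, Theorem 2 completes the proof. ∎

**Theorem 3.** Normalize the competitor. For a finite measure $\nu$ on $\mathbb R^{K_*}$ with Fourier transform $\hat\nu$,

$$\beta^{K_*/2}\iint e^{-\beta\|a-a'\|^2/2}\,d\nu\,d\nu=(2\pi)^{-K_*/2}\int|\hat\nu(\xi)|^2e^{-\|\xi\|^2/(2\beta)}\,d\xi.$$

The right-hand side is non-decreasing in $\beta$. Apply this to the images of $e^{u_*}\nu_\omega$ under $f_*$, compare $\beta=\frac12$ with $\beta=1$, and integrate over $\omega$. The result is

$$Q_*[e^{s_*/4}]\le2^{K_*/2}.$$

It follows that $Q_*[e^{(s_*-b)_+/4}]\le1+2^{K_*/2}e^{-b/4}\le1+1/r$. The entropy inequality $Q[Y]\le R+\log Q_*[e^Y]$ now gives

$$Q[s_*]\le4R+b,\qquad Q[(s_*-b)_+]\le4R+4/r.$$

Pointwise, $s\,s_*\le bs+r(s_*-b)_++\Delta^2(s-r)_+$. By (4) and Lemmas 2 and 3,

$$K\Gamma\le b^2+4(b+r)R+b\sqrt{8KR}+5.$$

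Since $K\ge4(b+r)$, equation (3) yields

$$L(F_*)-L(F)\le\frac{b^2+5}{2K}+b\sqrt{\frac{2R}{K}}-\frac R2\le\frac{b^2+5}{2K}+\frac{b^2}{K}.$$

As $r\ge2\log2$, we have $b>3$, so this is at most $2b^2/K$. ∎

## D Proof of Theorem 4

Put $\kappa:=\mathrm{KL}(P\|Q)=L(F_*)-L(F)$. Theorem 2 gives $\kappa\le\Delta^4/K$. We show that $\kappa$ cannot be both small and positive.

*Step 1: normalization.* The marginal of $P$ has a bounded log-density with respect to $\gamma$, which can be absorbed into the shifts. So we may assume that $\gamma$ is the marginal of $P$. By (2), it is also the marginal of $Q$. Write $p:=e^{F_*}$ and $q:=e^F$. All integrals below are with respect to $\gamma$.

Let $Z:=\int e^{u_*}$. The identity $\int p(x,\cdot)=1$ gives $1/Z\le e^{u_*}\le e^{\Delta^2/2}/Z$. Integrating this gives $1\le Z^2\le e^{\Delta^2/2}$. Hence

$$1/B\le p\le B,\qquad B:=e^{\Delta^2}.$$

Center $f$ and $f_*$. Put $S:=\mathrm{Cov}(f_*)$ and $a:=\Delta/\sigma$, so that $\|S^{-1}f_*\|\le a$. Since $\sigma\le\Delta^2$, we have $aB\ge1$.

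*Step 2: a small residual.* Let $G:=F-F_*$ and define

$$h(x):=\int G(x,x')\,S^{-1}f_*(x')\,\gamma(dx').$$

The function $G$ equals $\langle f(x),f(x')\rangle-\langle f_*(x),f_*(x')\rangle$ plus an additive function. Therefore $h=Af-f_*+c$ for some matrix $A$ and vector $c$.

Consider the symmetric form $\mathcal B(h,h'):=(P-Q)[\langle h(x),h'(x')\rangle]$. By (2), it vanishes when one argument is constant. It also vanishes when one argument is $Af$ and the other has coordinates in $\mathcal H$. So (3) gives

$$\kappa\le\Gamma/2=\mathcal B(f_*,f_*)=\mathcal B(h,h).$$

*Step 3: row estimates.* Put $\rho(x):=\int|G(x,\cdot)|$ and $\delta(x):=\int|p-q|(x,\cdot)$. Then $\|h\|\le a\rho$. Each row of $p$ and of $q$ integrates to one, so

$$\delta=2\int(p-q)_+\le\min\{2,\,2B\rho\}.$$

We have $\kappa=P[\varphi(G)]$ and $\varphi(t)\ge\varphi(-|t|)$. Also $\varphi(-\rho)\ge\frac13\min\{\rho,\rho^2\}$. Jensen's inequality in each row therefore gives

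$$\int\min\{\rho,\rho^2\}\le3B\kappa,\qquad\int\rho\,\delta\le6B^2\kappa.$$

*Step 4: splitting.* Let $\eta:=1/(24a^2B^2)\le1$. Write $h=h_1+h_2$ with $h_1:=h\,\mathbf 1\{\rho\le\eta\}$. Then

$$\mathcal B(h_1,h_1+2h_2)\le a\eta\cdot2a\int\rho\,\delta\le\kappa/2.$$

Because $q$ is a positive-definite kernel, $Q[\langle h_2(x),h_2(x')\rangle]\ge0$. Using $\rho\,\mathbf 1\{\rho>\eta\}\le\min\{\rho,\rho^2\}/\eta$, we get

$$\mathcal B(h_2,h_2)\le B\Big(\int\|h_2\|\Big)^2\le B\,(3aB\kappa/\eta)^2=5184\,a^6B^7\kappa^2.$$

Adding the two bounds gives $\kappa\le10368\,a^6B^7\kappa^2$. The assumption on $K$ gives $\kappa\le2^{-14}a^{-6}B^{-7}$. Hence $\kappa=0$.

*Step 5: recovery.* Now $F=F_*$ almost everywhere. Centering in both variables shows that $f$ and $f_*$ have the same Gram kernel. The two integral operators have the same range, so $f=Of_*$ for a matrix $O$. Since $S$ is invertible, equality of the kernels forces $O^\top O=I$. ∎

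## E Proof of Proposition 1

Stationarity in $\log\alpha$ shows that $Q:=\mu/W$ and $P$ give equal mass to each view pair. In particular, $Q$ is a probability measure. Stationarity along $tf$ gives $(P-Q)[\langle f(x),f(x')\rangle]=0$. As in (3), the gap is therefore at most $(P-Q)[\langle f_*(x),f_*(x')\rangle]$.

The second-order condition along $f+te_kh$ gives

$$2(P-Q)[h(x)h(x')]\le Q\big[(h(x)f_k(x')+f_k(x)h(x'))^2\big]\le4Q[h(x)^2f_k(x')^2].$$

Summing over $k$ and over the coordinates $h$ of $f_*$ bounds the gap by $2M\max_i\|f(x_i)\|^2/K$. Finally, $\alpha^{(d_i,d_i)}e^{\|f(x_i)\|^2}=\mu_{ii}\le W$. ∎

## F Proof of Theorem 5

Identify the nodes with $\mathbb F_2^{\log_2n}$, and scale $N$ to be a probability measure. Put

$$K_*:=16K,\qquad t:=M/K_*,\qquad q:=\Big\lfloor\frac{\log n}{2\log K_*}\Big\rfloor\ge6.$$

Then $t\le\min\{1/128,K_*^{-1/2}\}$ and $q-2\ge\log n/(4\log K_*)$. Hence $t^{q-2}\le n^{-1/8}\le e^{-M}$, and so

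$$t^q(1+t)^{K_*}\le t^2. \tag{6}$$

*Step 1: the graph.* Following Varshamov (1957), choose nodes $a_1,\dots,a_{K_*}$ greedily so that no non-empty set of at most $2q$ of them sums to zero. This is possible because each step excludes fewer than $K_*^{2q}\le n$ vectors.

Let $Z(b):=\sum t^{|I|}$, where the sum is over the index sets $I$ with $\sum_{l\in I}a_l=b$. Two such sets differ in more than $2q$ elements. So at most one of them has size below $q$, and deleting $q$ elements from each of the others gives distinct sets. By (6), those others contribute at most $t^2$. Thus

$$1\le Z(0)\le1+t^2,\qquad Z(b)\le t+t^2\quad(b\ne0),\qquad Z(a_l)\ge t.$$

With $\chi_l(x):=(-1)^{a_l\cdot x}$, define

$$P(x,x'):=\frac{1}{n^2Z(0)}\prod_l\big(1+t\chi_l(x+x')\big)>0.$$

Its marginals are uniform, and its random walk has eigenvalues $Z(b)/Z(0)$. All non-trivial eigenvalues are at most $\lambda:=t+t^2$.

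*Step 2: the competitor.* Take $f_*:=\sqrt t\,(\chi_l)_l$ with the normalizing constant shift. Then $\|f_*\|^2=M$ and $\Delta^2\le4M$. Since $e^{t\chi}=\cosh t\,(1+\chi\tanh t)$ for $\chi=\pm1$,

$$N\big[e^{\langle f_*(x),f_*(x')\rangle}\big]\le(\cosh t)^{K_*}Z(0).$$

Therefore

$$L(F_*)\ge\frac{K_*t^2}{1+t^2}-\frac{K_*t^2}{2}-t^2\ge0.43\,K_*t^2.$$

*Step 3: every $K$-dimensional model.* It suffices to treat $\mathcal U=\mathbb R^n$. The $K$-dimensional matrices $F$ form a closed set, and $-L$ is coercive because $P>0$. So a maximizer $F$ exists, and it is stable.

By Lemma 1, $L(F)=P[F]=Q[F]$. This equals $R$ for the zero competitor. Lemma 3, applied to that competitor, gives

$$P[s]=Q[s]\le\sqrt{8KL(F)}.$$

The eigenvalue bound gives $P[s]\ge(1-\lambda)N[s]$, and Jensen's inequality gives $N[F]\le0$. Hence

$$L(F)\le(P-N)[F]=\tfrac12\big(N[s]-P[s]\big)\le\frac{\lambda}{1-\lambda}\sqrt{2KL(F)}.$$

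So $L(F)\le2K\lambda^2/(1-\lambda)^2\le0.14\,K_*t^2$. The gap is at least $K_*t^2/4=M^2/(64K)$. ∎

## G Proof of Theorem 6

*Step 1: the graph.* Index the nodes of each view by $\{0,*,1,\dots,K\}$. Put

$$c_0=c_*=1,\quad c_k=\frac1{4K},\qquad z_0=1,\quad z_*=-1,\quad z_k=0\qquad(1\le k\le K).$$

Let $\mu_{ij}:=c_ic_j$, except that $\mu_{kk}:=c_k^2e^{-33K}$ for $1\le k\le K$. The link weight between node $i$ of view 1 and node $j$ of view 2 is

$$w_{ij}:=\mu_{ij}+z_iz_j\ge0.$$

Up to an additive constant, $L$ equals $\ell(\Theta)/\sum w_{ij}$, where

$$\ell(\Theta):=\sum_{i,j}\big(w_{ij}\Theta_{ij}-e^{\Theta_{ij}}\big)$$

and $\Theta$ is the matrix of log-means. A matrix $\Theta$ comes from a $K$-dimensional model exactly when

$$H_{ij}:=\Theta_{ij}-\Theta_{i0}-\Theta_{0j}+\Theta_{00}\qquad(i,j\ne0)$$

has rank at most $K$. At $\Theta=\log\mu$, the block $H_\circ:=(H_{kl})_{1\le k,l\le K}$ equals $-33K\,I$, and all other entries of $H$ vanish.

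*Step 2: local maximality.* Near this point, the rank condition is equivalent to $H_{**}=H_{*\cdot}H_\circ^{-1}H_{\cdot*}$. So the entries $\Theta_{ij}$ with $(i,j)\ne(*,*)$ are free local coordinates. Move them along a line with velocity $\dot\Theta\ne0$, and put

$$\mathcal E:=\sum_{(i,j)\ne(*,*)}\mu_{ij}\dot\Theta_{ij}^2>0.$$

Since $\sum_{i,j}(w_{ij}-\mu_{ij})\Theta_{ij}=H_{**}$, at the starting point we have

$$\dot\ell=\dot H_{**}=0,\qquad\ddot\ell\le\ddot H_{**}-\mathcal E=-\frac{2}{33K}\sum_k\dot H_{*k}\dot H_{k*}-\mathcal E.$$

Moreover,

$$\sum_k\dot H_{*k}^2\le4\sum_k\big(\dot\Theta_{*k}^2+\dot\Theta_{0k}^2\big)+4K\big(\dot\Theta_{*0}^2+\dot\Theta_{00}^2\big)\le16K\mathcal E,$$

and the same bound holds for $\sum_k\dot H_{k*}^2$. Thus $\ddot\ell\le-\mathcal E/33<0$.

So $\log\mu$ is a strict local maximum among $K$-dimensional matrices. By continuity, any parameters representing it form a local maximum of $L$.

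*Step 3: the competitor.* Give node $i$ of either view the scalar feature $z_i$. Choose the shifts so that the means are $c_ic_je^{z_iz_j}$. Then $K_*=1$ and $\Delta=2$.

On the block $\{0,*\}^2$, this increases $\ell$ by $8-4\cosh1>1.82$. On the entries $(k,k)$, it decreases $\ell$ by at most $\sum_kc_k^2\le1/16$. All other entries are unchanged. Since $\sum w_{ij}\le(9/4)^2$,

$$L(F_*)-L(F)\ge\frac{1.82-1/16}{(9/4)^2}>\frac13.\qquad∎$$
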